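# The Cost of Exact Gaussian Process Regression on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Gaussian process regression with inputs in a hyperbolic space, or in the space of positive definite matrices, needs kernels adapted to the geometry and algorithms that scale with the data. Azangulov [3], and then Azangulov, Smolensky, Terenin and Borovitskiy [4], constructed Matérn kernels on noncompact symmetric spaces. For conditioning and sampling they proposed random features. These have the Monte Carlo rate of convergence, and their variance is unbounded as the inputs move away from the origin. An accurate posterior still requires the dense kernel matrix.

In a Euclidean space of fixed dimension, multipole methods compress the kernel matrix to almost linear size, at a cost polynomial in the number of correct digits. We determine the symmetric spaces on which this remains possible: they are exactly those whose irreducible factors all have rank one. On these spaces we solve the regression problem in almost linear time, and on all others in subquadratic time. For $3\times3$ positive definite matrices the optimal exponent of compression is $4/3$, and our algorithm attains it.

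**Notation.** Vectors and tuples of points are written as $\boldsymbol x$, and matrices as $\mathbf A$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ may change from line to line. They may depend on the space, the kernel and the parameter $\delta$ below, but never on the data.

### 1.1 Gaussian Processes Regression

Let $X=\mathbb R^{e}\times X_1\times\dots\times X_s$, where the $X_i$ are irreducible symmetric spaces of noncompact type. Let $N=\dim X$, let $o$ be a base point, and let $\mathcal P_t$ be the heat kernel. Fix $\nu>N/2$ and $\kappa>0$, and put $\tau=2\nu/\kappa^2$. The Matérn kernel of [3] is
$$k(x,y)=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-\tau t}\,\mathcal P_t(x,y)\,dt. \tag{1}$$

We call a set of $n\le 2^B$ points *$B$-admissible* if it lies within distance $B$ of $o$ and its mutual distances are at least $2^{-B}$. For example, distinct positive definite matrices with $b$-bit rational entries form an $O(b)$-admissible set.

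The input of the *regression problem* is a $B$-admissible set split into training points $\boldsymbol x$ and test points $\boldsymbol x_*$, a noise variance $\sigma^2\in[0,2^B]$, and observations with $|\boldsymbol y|\le2^B$. The output is the posterior mean
$$k(\boldsymbol x_*,\boldsymbol x)\,\big(k(\boldsymbol x,\boldsymbol x)+\sigma^2\mathbf I\big)^{-1}\boldsymbol y \tag{2}$$
to within $2^{-B}$, together with a prior sample and a posterior sample at $\boldsymbol x_*$ whose laws are correct to within $2^{-B}$ in total variation. The main case is $B=O(\log n)$.

We count operations on real numbers. Arithmetic, comparisons, elementary functions, roots of polynomials of bounded degree and random numbers have unit cost. So does one evaluation of $k$, as in the usual $O(n^3)$ count for (2).

### 1.2 Computational Algorithms

**Definition 1.** A *block matrix* is a matrix with a partition of its index pairs into rectangles $I\times J$, where $I$ and $J$ are arbitrary sets of rows and columns. Its *size* is
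$$\sum_{I\times J}\operatorname{rank}(\text{block on }I\times J)\cdot(|I|+|J|).$$
The *compression exponent* $\omega(X)$ is the infimum of the numbers $\omega$ with the following property. For every $C$ and all large $n$, the kernel matrix of every $(C\log n)$-admissible set of $n$ points is entrywise within $n^{-C}$ of a block matrix of size at most $n^\omega$.

The size is the cost of storing the blocks in factored form and of multiplying by a vector. Finite-dimensional feature maps give a single block. Sparse matrices, tree codes and hierarchical matrices [17] are also of this form.

Almost linear compression in Euclidean space goes back to Greengard and Rokhlin [15]. Fast inversion of Matérn-type matrices on bounded domains, under regularity assumptions on the points, is developed in [19, 28]. Krauthgamer and Lee [21] use the boundary of a negatively curved space for proximity problems. For noncompact symmetric spaces, the feature maps of [3, 4, 26] control the error only on compact sets. We know of no earlier subquadratic algorithm for the regression problem on these spaces, and of no superlinear lower bound.

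### 1.3 Goals and Structure of the Work

**Question 2.** *Can the regression problem be solved in subquadratic time on every symmetric space $X$ as above?*

**Question 3.** *On which of these spaces is almost linear compression possible?*

Write $X_i=G_i/H_i$. Let $D$ be the largest dimension of $G_i/P$, over the factors of rank at least two and their maximal parabolic subgroups $P$. If there are no such factors, put $D=1$.

**Theorem 4.** *For every $\delta>0$ the regression problem can be solved in an expected number*
$$n^{\frac{2D}{D+1}+\delta}\,2^{O(\sqrt B)}$$
*of operations, and $\omega(X)\le 2D/(D+1)$. If all $X_i$ have rank one, the cost is $n\,2^{O(\sqrt B)}$.*

*Hopcroft's problem* in $\mathbb R^m$ asks whether one of $n$ given points lies on one of $n$ given nonvertical hyperplanes. We take the coordinates and coefficients to be integers of size $n^{O(1)}$. In the plane it can be solved in time $O(n^{4/3})$ [10], and this is optimal for partitioning algorithms [14].

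**Theorem 5.** *Let $d\ge3$. Suppose that the Lie algebra of some $G_i$ contains $\mathfrak{sl}_d(\mathbb R)$, or that $d=4$ and it contains $\mathfrak{sp}_4(\mathbb R)$.*

1. *There is $C$ such that, for all large $n$, some $(C\log n)$-admissible set of $2n$ points has the following property. Every block matrix entrywise within $n^{-C}$ of its kernel matrix has size at least $n^{2-2/d}/\log^C n$.*
2. *Hopcroft's problem in $\mathbb R^{d-1}$ reduces in almost linear time to computing one posterior mean (2) with $B=O(\log n)$.*

Every simple real Lie algebra of real rank at least two contains $\mathfrak{sl}_3(\mathbb R)$ or $\mathfrak{sp}_4(\mathbb R)$ [6, §1.6]. For these two algebras $D=2$ and $D=3$. The theorems therefore give the following classification, which uses no complexity assumption.

**Corollary 6.** *If all irreducible factors of $X$ have rank one, then $\omega(X)=1$. Otherwise $4/3\le\omega(X)<2$. For $3\times3$ positive definite matrices $\omega=4/3$. For the Siegel space $\mathrm{Sp}_4(\mathbb R)/\mathrm U(2)$, $\omega=3/2$.*

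Section 2 collects the facts on symmetric spaces. Section 3 proves Theorem 4 and Section 4 proves Theorem 5. Section 5 specializes the results to positive definite matrices and states what remains open.

## 2 Symmetric Spaces

### 2.1 Lie Structure

Write $X=G/H$ with $G=\mathbb R^e\times\prod G_i$. We take each $G_i$ connected and contained in its simply connected complexification. Let $\mathfrak p=T_oX$ and let $\mathfrak a\subset\mathfrak p$ be maximal abelian. As in [3], $\Sigma^+$ is the set of positive roots, $m_\alpha$ are their multiplicities, $\rho$ is their weighted half-sum and $W$ is the Weyl group. Let $M$ be the centralizer of $\mathfrak a$ in $H$.

Every $g$ lies in $H\exp(Z(g))H$ for a unique $Z(g)$ in the closed positive chamber. For $x=g_xo$ and $y=g_yo$ put
$$Z(x,y)=Z(g_x^{-1}g_y).$$
Then $\operatorname{dist}(x,y)=|Z(x,y)|$. Moreover $k(x,y)=f(Z(x,y))$, where $f(Z)=k(\exp(Z)o,o)$ is a $W$-invariant function on $\mathfrak a$.

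### 2.2 Finite-dimensional Representations

The next statement collects the Cartan–Helgason theorem and its standard consequences [20, Ch. V, §4], [30]. The representations in it are the fundamental spherical representations of the $G_i$ and the characters $e^{\pm t_j}$ of $\mathbb R^e$.

**Result 7.** *There are a $W$-invariant lattice $\Lambda\subset\mathfrak a^*$ of full rank and finitely many real irreducible representations $\pi_i$ of $G$, with $\pi_i(H)$ orthogonal and $\pi_i(\exp\mathfrak p)$ symmetric, such that the following hold.*

1. *The highest weights $\mu_i\in\Lambda$ span $\mathfrak a^*$, and $\log\|\pi_i(g)\|=\mu_i(Z(g))$. The sum $\mu=\sum\mu_i$ is positive on all simple coroots.*
2. *The unit highest weight vector $v_i$ is fixed by $M$. Unless $\pi_i$ is a character, it is nontrivial on exactly one simple factor, and the stabilizer of $\mathbb Rv_i$ in that factor is a maximal parabolic subgroup.*
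3. *Each $\pi_i$ has an $H$-fixed unit vector $e_i$. Put $s_i(g)=\langle\pi_i(g)e_i,e_i\rangle$. Every $W$-invariant linear combination of the $e^{\lambda(Z)}$ with $\lambda\in\Lambda$, $|\lambda|\le p$, is a polynomial of degree $O(p)$ in the $s_i(\exp Z)$.*

The polynomial in part 3 is found in $p^{O(1)}$ operations by repeatedly subtracting the monomial with the same highest exponent.

The group $\pi_i(G)$ is closed under transposition. Also $\langle v_i,\pi_i(g)v_i\rangle$ is positive on the dense Bruhat cell. Hence any two vectors of the orbit $\pi_i(G)v_i$ have nonnegative inner product. In rank one this inner product has a familiar meaning.

**Lemma 8.** *Suppose $G/H$ is irreducible of rank one, with fundamental representation $\pi$ and highest weight vector $v$. Let $w\in H$ represent the nontrivial element of $W$. There are a doubling metric $\varrho$ on $H/M$ and constants $c,a>0$ such that*
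$$\langle\pi(hw)v,\pi(h')v\rangle=c\,\varrho(hM,h'M)^a .$$

*Proof.* Scale the curvature to be at most $-1$, and let $\varrho$ be the visual metric [7]. It is doubling, and
$$\varrho(gb,gb')=\varrho(b,b')\,e^{-(t(g,b)+t(g,b'))/2},$$
where $t(g,hM)$ is the $\mathfrak a$-coordinate in the Iwasawa decomposition of $gh$ with the compact factor on the left.

The maps $\pi(g)^{-\top}$ and $\pi(g)$ send $\pi(hw)v$ and $\pi(h')v$ to the corresponding unit vectors for $gb$ and $gb'$, multiplied by $e^{|\mu|t(g,b)}$ and $e^{|\mu|t(g,b')}$. Together they preserve the inner product. Thus the inner product divided by $\varrho^{2|\mu|}$ is $G$-invariant. Since $G$ is transitive on pairs of distinct boundary points, this quotient is constant. □

### 2.3 Matérn and Heat Kernels

For $Z\in\mathfrak a$ define the $W$-invariant norm
$$\Psi(Z)=\tfrac12\sum_{\alpha\in\Sigma^+}m_\alpha|\alpha(Z)|+\sqrt{\tau+|\rho|^2}\,|Z| .$$

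**Result 9.** *By nonpositive curvature [12], $\mathcal P_t(x,y)\le(4\pi t)^{-N/2}e^{-\operatorname{dist}(x,y)^2/4t}$. By the two-sided estimate of Anker and Ostellari [2], for $Z$ in the closed positive chamber,*
$$\mathcal P_t(\exp(Z)o,o)=t^{-N/2}\exp\Big(-|\rho|^2t-\rho(Z)-\frac{|Z|^2}{4t}+O\big(\log(2+t+|Z|)\big)\Big).$$

Substitute the second estimate into (1). The function $(\tau+|\rho|^2)t+|Z|^2/4t$ has minimum $\sqrt{\tau+|\rho|^2}\,|Z|$, so Laplace's method gives
$$\log f(Z)=-\Psi(Z)+O\big(\log(2+|Z|)\big). \tag{3}$$

**Lemma 10.** *Let $x\ne y$ and $r=\min(1,\operatorname{dist}(x,y))$. The function $u\mapsto k(g_x\exp(u)o,y)$ on $\mathfrak p$ extends holomorphically to the complex ball $|u|<cr$, where it is bounded by $C$.*

*Proof.* Put $w(t)=t^{\nu-1}e^{-\tau t}/\Gamma(\nu)$. Away from $y$, the heat equation and integration by parts give
$$\Delta^jk(\cdot,y)=(-1)^j\int_0^\infty w^{(j)}(t)\,\mathcal P_t(\cdot,y)\,dt .$$
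Cauchy's estimate gives $|w^{(j)}(t)|\le Cj!(2/t)^jt^{\nu-1}e^{-\tau t/2}$. Also $t^{-j}e^{-\ell^2/4t}\le j!(4/\ell^2)^j$. Since $\nu>N/2$, Result 9 shows that at distance $\ell$ from $y$
$$|\Delta^jk(\cdot,y)|\le C(2j)!\,(8/\ell^2)^j .$$
Hence the series
$$U(x',s)=\sum_{j\ge0}\frac{(-1)^js^{2j}}{(2j)!}\,\Delta^jk(x',y)$$
converges uniformly and is bounded by $C$ for $\operatorname{dist}(x',x)<r/2$, $|s|<r/8$. It solves $(\Delta+\partial_s^2)U=0$. In the coordinates $(u/r,s/r)$ this equation is elliptic with analytic coefficients, uniformly in $x$ and $r\le1$. The interior analyticity estimate [23], at $s=0$, proves the claim. □

## 3 Computational Algorithms

We first partition the pairs of points into rectangles on which $Z(x,y)$ is almost constant. The two sides of such a rectangle may have large diameter. We then show that the kernel nevertheless has small rank on it.

### 3.1 Partitioning the Pairs

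The *weight* of a family of rectangles is $\sum(|I|+|J|)$. We need two tools from computational geometry.

**Result 11** (well-separated pairs [9, 18]). *Let $I,J$ be finite families of points in a doubling metric space of bounded diameter, let $0<\gamma<1/2$ and let $L\ge1$. One can partition $I\times J$ into rectangles $I'\times J'$ on each of which either $\operatorname{diam}I',\operatorname{diam}J'\le\gamma\operatorname{dist}(I',J')$, or all distances are at most $2^{-L}$. The weight and the running time are at most $(|I|+|J|)(L/\gamma)^{O(1)}$.*

The construction uses nested nets at dyadic scales, and records a pair of clusters at the first scale where they are separated. Each cluster is in $\gamma^{-O(1)}$ recorded pairs.

The second tool is a standard use of the polynomial partitions of Guth and Katz [16]; compare [1, 13]. Call points *generic* if the number of them on any algebraic hypersurface is bounded in terms of its degree. This holds almost surely after an arbitrarily small random perturbation.

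**Lemma 12.** *Let $Q_1,\dots,Q_L$ be a bounded number of polynomials of bounded degree on $\mathbb R^D\times\mathbb R^D$. For each $l$, let $(u_i^l)_{i\le n}$ and $(v_j^l)_{j\le n}$ be generic. The pairs $(i,j)$ with $Q_l(u_i^l,v_j^l)\ge0$ for all $l$ can be partitioned into rectangles, with weight and expected time $O(n^{2D/(D+1)+\delta})$. Any of the inequalities may be strict.*

*Proof.* Let $T_L(n)$ be the cost, so that $T_0(n)=O(n)$. Fix a large constant $r$. By [1, Theorem 1.1] we find, in expected linear time, a polynomial of degree $O(r^{1/D})$ whose zero set has $O(r)$ complementary cells, each containing at most $n/r$ of the $u_i^L$. Only $O_r(1)$ of these points lie on the zero set, and we test them directly.

A hypersurface $Q_L(\cdot,v_j^L)=0$ meets $O(r^{1-1/D})$ cells [5]. On every other cell the last inequality is decided. The decided pairs give $O_r(1)$ problems with $L-1$ inequalities. The undecided pairs split into $O(r)$ disjoint problems with at most $n/r$ rows and $n/r^{1/D}$ columns.

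Repeat this step in each of the latter problems, with rows and columns exchanged. We obtain
$$T_L(n)\le Cr^2\,T_L\big(n/r^{1+1/D}\big)+C_r\big(T_{L-1}(n)+n\big),$$
where $C$ does not depend on $r$. Choose $r$ with $Cr^{-\delta}\le1/2$ and use induction. □

From now on let $S=n^{2D/(D+1)+\delta}$ if $X$ has an irreducible factor of higher rank, and $S=n$ otherwise.

**Proposition 13.** *Fix $c_0>0$. The pairs of points of a $B$-admissible set can be partitioned into rectangles on each of which $Z(x,y)$ varies by at most $c_0/B$. The weight and the expected time are $SB^{O(1)}$.*

*Proof.* For each $\pi=\pi_i$ choose a basis inside the orbit $\pi(G)v_i$, which is possible by irreducibility. For basis vectors $b,b'$ consider
$$m(x,y)=\langle b,\pi(g_x^{-1}g_y)b'\rangle=\langle\xi(x),\eta(y)\rangle,\qquad \xi(x)=\pi(g_x)^{-\top}b,\quad \eta(y)=\pi(g_y)b'.$$
There are boundedly many such functions $m$. They are nonnegative, and they are linear coordinates of the matrices $\pi(g_x^{-1}g_y)$. The norms of these matrices and of the vectors $\xi,\eta$ lie in $[2^{-CB},2^{CB}]$.

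It is enough to arrange that on each rectangle every $m$ satisfies
$$|m(x,y)-m(x',y')|\le\gamma\, m(x',y')+2^{-C'B}, \tag{4}$$
with $\gamma=c/B$, $c$ small and $C'$ large. Indeed, each $\|\pi_i(g_x^{-1}g_y)\|$ then varies by a factor $1+O(\gamma)$, and Result 7(1) shows that $Z$ varies by $O(\gamma)$.

We may split the points into $B^{O(1)}$ classes and treat each pair of classes separately. In particular, we may assume that all $|\xi(x)|$ and $|\eta(y)|$ are constant up to factors $1+c\gamma$. This gives (4) for the characters.

Suppose $\pi$ belongs to a factor of higher rank. The directions of the orbit form the compact manifold $G_j/P$, of dimension at most $D$. Cover it by finitely many translates of a bounded part of the open Bruhat cell. Then
$$\xi(x)=t(x)\,\pi(h\exp u(x))v_i .$$
Here $t(x)>0$, the element $h$ belongs to a fixed finite subset of $H$, and $u(x)$ is a bounded vector in the nilradical opposite to $P$. The vector $\pi(h\exp u)v_i$ is polynomial in $u$. Write $\eta(y)$ in the same way, and split the points according to $h$ and the approximate value of $t$.

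On a pair of classes, $m$ is now an almost constant multiple of a polynomial $Q(u(x),u'(y))$. Pad the coordinates to dimension $D$ and perturb them randomly by $2^{-C''B}$. This makes them generic, and the resulting error is absorbed by the last term of (4). Divide the range of $Q$ into one interval of negligible values and $O(B/\gamma)$ intervals with endpoint ratio $1+c\gamma$. There are $B^{O(1)}$ ways to choose one interval for each $Q$. For each choice apply Lemma 12. The resulting rectangles partition the pairs, and (4) holds on them for all factors of higher rank.

Finally, suppose $\pi$ belongs to a factor of rank one. By Lemma 8, $m/(|\xi||\eta|)$ is a constant times a power of a doubling metric. Refine each current rectangle by Result 11, with separation parameter $c\gamma$ and $L=O(B)$. This gives (4) and multiplies the weight by $B^{O(1)}$. Only boundedly many such refinements are needed. □

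### 3.2 Finite-dimensional Feature Maps on Rectangles

A polynomial in $Z(x,y)$ need not have small rank, and $Z$ is not even smooth at the walls of the chamber. We therefore approximate $f$ by polynomials in the invariants $s_i$, uniformly up to the walls.

**Lemma 14.** *For every $C_0$ there is $c_0>0$ with the following property. Let $Z_0$ lie in the closed positive chamber, with $|Z_0|\ge1$. In $B^{O(1)}$ operations one can find a polynomial $Q$ of degree $O(B^2)$ such that*
$$\big|f(Z)-Q\big((s_i(\exp Z))_i\big)\big|\le2^{-C_0B}$$
*for all $Z$ in the closed positive chamber with $|Z-Z_0|\le c_0/B$.*

*Proof.* Put $\varepsilon=c\,2^{-C_0B}$. Take a basis $(\lambda_j)$ of $\Lambda$ and use the coordinates $\zeta_j=e^{\lambda_j(Z-Z_0)}-1$. By Lemma 10, $f$ is holomorphic and bounded on a polydisc of fixed radius in these coordinates.

Tensor Chebyshev interpolation on a smaller fixed cube, with degree $p=O(B)$, gives an exponential polynomial $E$. Its exponents lie in $\Lambda$ and have length $O(p)$. For a fixed $r_0>0$ it satisfies
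$$|E(Z)-f(Z)|\le\varepsilon\quad\text{if }|Z-Z_0|\le2r_0,\qquad |E(Z)|\le e^{Cp(1+|Z-Z_0|)}\quad\text{for all }Z .$$
The second bound is the usual growth estimate for a polynomial that is bounded on a cube.

To make $E$ invariant, take an integer $L$ and put
$$E_0(Z)=\sum_{w\in W}e^{L\mu(wZ)},\qquad E_1(Z)=\sum_{w\in W}e^{L\mu(wZ)}E(wZ).$$
Then $E_1/E_0$ is a weighted average of the values $E(wZ)$.

Let $Z$ be in the closed positive chamber with $|Z-Z_0|\le r_0$. The vector $Z-wZ$ is a nonnegative combination of simple coroots, so $\mu(Z-wZ)\ge c|Z-wZ|$. The weight of $w$ is therefore at most $e^{-cL|Z-wZ|}$. There are two cases.

- If $|Z-wZ|\le r_0$, then $E(wZ)$ is within $\varepsilon$ of $f(wZ)=f(Z)$.
- If $|Z-wZ|>r_0$, then the weight times $|E(wZ)-f(Z)|$ is at most $\varepsilon$, provided $L$ is a sufficiently large multiple of $B$.

Thus $|E_1/E_0-f|\le|W|\varepsilon$ at $Z$.

If $|Z-Z_0|\le c/L$, then $|1-E_0(Z)/E_0(Z_0)|\le1/2$. We may therefore replace $E_1/E_0$ by
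$$\frac{E_1(Z)}{E_0(Z_0)}\sum_{j=0}^{O(B)}\Big(1-\frac{E_0(Z)}{E_0(Z_0)}\Big)^j$$
with a further error $\varepsilon$. This is a $W$-invariant exponential polynomial with exponents of length $O(B^2)$. Apply Result 7(3). □

**Proposition 15.** *For every $C_0$, the kernel matrix of a $B$-admissible set is entrywise within $2^{-C_0B}$ of a block matrix of size $SB^{O(1)}$. Its factors can be computed in expected time $SB^{O(1)}$.*

*Proof.* Take a rectangle $I\times J$ from Proposition 13, and let $Z_0$ be the value of $Z$ at one of its pairs.

If $|Z_0|\ge1$, apply Lemma 14. Each function
$$s_i(\exp Z(x,y))=\langle\pi_i(g_x)^{-\top}e_i,\ \pi_i(g_y)e_i\rangle$$
is an inner product of two vectors of fixed dimension, one depending on $x$ and one on $y$. Expanding $Q$ in the monomials of the first vectors gives a factorization of rank $B^{O(1)}$.

If $|Z_0|<1$, then $I\cup J$ lies in a ball of radius 4. Such balls are uniformly doubling. Apply Result 11 with a small constant $\gamma$ and $L=B+1$. By admissibility, a rectangle with all distances at most $2^{-L}$ is a single diagonal entry. On a separated rectangle, interpolate in $x$ using normal coordinates centred at a point of $I'$. By Lemma 10, degree $O(B)$ suffices, so the rank is again $B^{O(1)}$. □

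### 3.3 Conditioning and Sampling

The matrix in (2) can have condition number $2^{\Theta(B)}$, so we need a preconditioner. We assemble one from overlapping domain decomposition, the multilevel splitting of [8, 25] and the Woodbury identity. Write $\|\cdot\|_q$ for the norm of the reproducing kernel Hilbert space of $q$.

**Lemma 16.** *Let $q$ be a strictly positive definite kernel on $\Omega$, and let $q_\alpha$ be such kernels on subsets $\Omega_\alpha$ of overlap at most $C$. Let the functions $\chi_\alpha\ge0$ vanish outside $\Omega_\alpha$ and sum to one on a finite set $\boldsymbol x$. Suppose that*
$$\sum_\alpha\|h|_{\Omega_\alpha}\|_{q_\alpha}^2\le C\|h\|_q^2,\qquad \Big\|\sum_\alpha\chi_\alpha h_\alpha\Big\|_q^2\le C\sum_\alpha\|h_\alpha\|_{q_\alpha}^2 . \tag{5}$$
*Put $\mathbf A=q(\boldsymbol x,\boldsymbol x)+\sigma^2\mathbf I$. Define $\mathbf A_\alpha$ likewise from $q_\alpha$ on $\boldsymbol x\cap\Omega_\alpha$, and let $\mathbf R_\alpha$ be restriction to that set. Then*
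$$C^{-1}\mathbf A^{-1}\preceq\sum_\alpha\mathbf R_\alpha^\top\mathbf A_\alpha^{-1}\mathbf R_\alpha\preceq C\mathbf A^{-1}.$$

*Proof.* We have $\boldsymbol y^\top\mathbf A^{-1}\boldsymbol y=\min\{\|h\|_q^2+|\boldsymbol e|^2:\ h(\boldsymbol x)+\sigma\boldsymbol e=\boldsymbol y\}$. Restricting a global minimizer gives the right inequality. For the left one, combine local minimizers into $\sum\chi_\alpha h_\alpha$ and $\sum\chi_\alpha\boldsymbol e_\alpha$, and use convexity for the latter. □

The space of $k$ is the Sobolev space $\mathcal H^\nu(X)$, the domain of $(\tau-\Delta)^{\nu/2}$. On $\mathbb R^N$ take a tensor product B-spline $b$ of degree greater than $\nu$, and put
$$q_j(u,v)=\sum_{l\ge j}2^{-l(2\nu-N)}\sum_{\alpha\in\mathbb Z^N}b(2^lu-\alpha)\,b(2^lv-\alpha).$$
By the multilevel norm equivalence [25], the space of $q_0$ is $\mathcal H^\nu(\mathbb R^N)$. Each $q_j$ is a rescaled copy of $q_0$. Condition (5) holds, with uniform constants, in the following two situations.

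- **On $\mathbb R^N$.** Take $q=q_\alpha=q_j$, the cubes $2^{-j}(\alpha+(-1,1)^N)$, and a rescaled smooth partition of unity.
- **On $X$.** Take $q=k$ and the balls of radius 2 around a maximal 1-separated subset of $\boldsymbol x$. Let $q_\alpha$ be $q_0$ in normal coordinates, and let the $\chi_\alpha$ have uniformly bounded derivatives.

In both cases, cutting off and gluing are bounded on Sobolev spaces of even integer order by the Leibniz rule. Interpolation gives the order $\nu$; see [29, Ch. 7].

**Proposition 17.** *In expected time $S\,2^{O(\sqrt B)}$ one can construct a positive definite $\mathbf M$ such that the spectrum of $\mathbf M(k(\boldsymbol x,\boldsymbol x)+\sigma^2\mathbf I)$ lies in $[1/\lambda,\lambda]$, where $\lambda=2^{O(\sqrt B)}$. Applying $\mathbf M$, or sampling from $\mathcal N(0,\mathbf M)$, costs $n\,2^{O(\sqrt B)}$.*

*Proof.* Choose the centres of the balls greedily. To find the neighbours of a new centre, scan the rectangles of Proposition 13 that have $|Z_0|<3$ and contain it as a row. Such a rectangle has bounded diameter, so it is scanned $O(1)$ times. By Lemma 16, it remains to treat $q_0$ in each ball.

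Put $s=\lceil\sqrt B\rceil$. For a set $\boldsymbol z$ in a cube of side at most $4\cdot2^{-j}$, we approximate $(q_j(\boldsymbol z,\boldsymbol z)+\sigma^2\mathbf I)^{-1}$ recursively. For a single point use $(2^{-j(2\nu-N)}+\sigma^2)^{-1}$.

Otherwise cover $\boldsymbol z$ by the cubes of level $j+s$. Let $\mathbf M_\alpha$ be their recursive approximations, and put $\mathbf M'=\sum\mathbf R_\alpha^\top\mathbf M_\alpha\mathbf R_\alpha$. On $\boldsymbol z$ we have $q_j=q_{j+s}+\mathbf U\mathbf U^\top$, where $\mathbf U$ has $2^{O(s)}$ columns. With $\mathbf V=\mathbf M'\mathbf U$, define
$$\mathbf M=(\mathbf M'^{-1}+\mathbf U\mathbf U^\top)^{-1}=\mathbf M'-\mathbf V(\mathbf I+\mathbf U^\top\mathbf V)^{-1}\mathbf V^\top .$$

By Lemma 16, each level loses a constant factor in the spectral comparison. Each level also multiplies the total number of points by at most $2^N$. By admissibility there are $O(\sqrt B)$ levels. Once $\mathbf V$ and the small inverse are stored, applying $\mathbf M$ calls each child once. Computing $\mathbf V$ takes $2^{O(s)}$ such applications. This gives the stated costs.

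For sampling, add independent samples from the children to get $\boldsymbol\zeta\sim\mathcal N(0,\mathbf M')$. If $\boldsymbol e$ is an independent standard Gaussian vector, then $\boldsymbol\zeta-\mathbf V(\mathbf I+\mathbf U^\top\mathbf V)^{-1}(\mathbf U^\top\boldsymbol\zeta+\boldsymbol e)$ has covariance $\mathbf M$. □

*Proof of Theorem 4.* The bound on $\omega(X)$ follows from Proposition 15.

Let $\mathbf K$ be the kernel matrix of all $n$ points. Interpolating a vector by disjoint bumps of radius $2^{-B-1}$ shows that $\mathbf K\succeq2^{-CB}\mathbf I$. Also $\mathbf K\preceq2^{CB}\mathbf I$. Hence the symmetrized matrix $\widetilde{\mathbf K}$ from Proposition 15 satisfies $(1-\varepsilon)\mathbf K\preceq\widetilde{\mathbf K}\preceq(1+\varepsilon)\mathbf K$, where $\varepsilon=2^{-C_1B}$ and $C_1$ is as large as we wish.

Richardson iteration on the training block of $\widetilde{\mathbf K}+\sigma^2\mathbf I$, preconditioned by $\mathbf M$, reaches accuracy $\varepsilon$ in $O(\lambda^2B)$ steps. One more multiplication gives (2).

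For a prior sample, construct $\mathbf M$ for all $n$ points with $\sigma=0$, and draw $\boldsymbol\zeta\sim\mathcal N(0,\mathbf M)$. The binomial series gives a polynomial $p$ of degree $O(\lambda^2B)$ with $|tp(t)^2-1|\le\varepsilon$ on $[1/(2\lambda),2\lambda]$. Put $\mathbf T=\mathbf M^{1/2}\widetilde{\mathbf K}\mathbf M^{1/2}$. The vector $\widetilde{\mathbf K}p(\mathbf M\widetilde{\mathbf K})\boldsymbol\zeta$ has covariance
$$\widetilde{\mathbf K}\mathbf M^{1/2}p(\mathbf T)^2\mathbf M^{1/2}\widetilde{\mathbf K},$$
which lies between $(1-\varepsilon)\widetilde{\mathbf K}$ and $(1+\varepsilon)\widetilde{\mathbf K}$.

Matheron's rule [31] turns this into a posterior sample with one more solve. All steps are linear, so the output is Gaussian. Its mean and covariance are within $2^{CB}\varepsilon$ of the true ones, with $C$ independent of $C_1$. The true covariance dominates a Schur complement of $\mathbf K$, and hence $2^{-CB}\mathbf I$. For $C_1$ large, both total variation errors are at most $2^{-B}$. □

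## 4 Lower Bounds in Higher Rank

We place points and hyperplanes in $X$ so that the kernel detects their near-incidences. Products of the matrices used below also appear in Lafforgue's work on strong property (T) [22]. The use of random points and thin slabs follows Chazelle [11].

### 4.1 Points and Hyperplanes

Assume the hypothesis of Theorem 5, and let $G'$ be $\mathrm{SL}_d(\mathbb R)$ or $\mathrm{Sp}_4(\mathbb R)$. The inclusion of Lie algebras integrates to a homomorphism $G'\to G$. After conjugation, it maps the orthogonal matrices of $G'$ into $H$ and the positive diagonal ones into $\exp\mathfrak a$ [24]. We omit this homomorphism from the notation.

Put $m=d-1$ and fix a small $\eta>0$. For $u=(u',u_m)\in[-\eta,\eta]^m$ and $v=(v',v_m)\in[-3\eta,3\eta]^m$ define
$$\beta(u,v)=\langle u',v'\rangle+u_m+v_m .$$
Let $p$ and $q$ be the unit vectors in the directions $(u',u_m,1)$ and $(v',1,v_m)$. Then $|\langle p,q\rangle|\asymp|\beta(u,v)|$.

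For a large parameter $R$, let $g_p$ be the following symmetric matrix.

- In the linear case, $g_p$ multiplies $p$ by $R$ and is the identity on $p^\perp$. We suppress the scalar $R^{-1/d}$ that puts it in $\mathrm{SL}_d$.
- In the symplectic case, let $\mathbf J$ be the standard complex structure, with $\mathbf Je_1=e_3$ and $\mathbf Je_2=e_4$. Then $g_p$ multiplies $p$ by $R$, multiplies $\mathbf Jp$ by $R^{-1}$, and is the identity on $\{p,\mathbf Jp\}^\perp$.

Put $x(u)=g_p^{-1}o$ and $y(v)=g_qo$. These points are within $O(\log R)$ of $o$.

**Lemma 18.** *Let $r=1+R|\beta(u,v)|$. There is $k_0=R^{-\Theta(1)}$ such that*
$$k(x(u),y(v))\le\frac{k_0\log^CR}{r},\qquad\text{and}\qquad k(x(u),y(v))\ge\frac{k_0}{\log^CR}\quad\text{if }r\le2 .$$
*Moreover $\operatorname{dist}(x(u),y(v))\ge1$, and*
$$\operatorname{dist}(x(u),x(\tilde u))\ge c\log\max\big(cR|u-\tilde u|,\ 1+c|u-\tilde u|^2\big).$$
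*The same bound holds for the points $y(v)$.*

*Proof.* Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $g_pg_q$. Since $g_p=Rpp^\top+O(1)$, we have $\sigma_1\le CRr$. Taking second exterior powers gives $\sigma_1\sigma_2\le R^2$.

Let $p_1$ be the normalized projection of $q$ onto the space fixed by $g_p$, and define $q_1$ symmetrically. Between the orthonormal pairs $(p,p_1)$ and $(q,q_1)$, the matrix of $g_pg_q$ is
$$\begin{pmatrix}R^2\langle p,q\rangle&R\langle p,q_1\rangle\\ R\langle p_1,q\rangle&\langle p_1,q_1\rangle\end{pmatrix}.$$
For small $\eta$, the number $\langle p,q\rangle$ is close to 0, while $\langle p,q_1\rangle$ and $\langle p_1,q\rangle$ are close to 1. Hence $\sigma_1\ge cRr$ and $\sigma_1\sigma_2\ge R^2/2$. So $\sigma_1\asymp Rr$ and $\sigma_2\asymp R/r$. The other singular values are 1 in the linear case, and $\sigma_2^{-1},\sigma_1^{-1}$ in the symplectic case. Therefore
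$$g_pg_q\in H\exp\big(Z_*+(\log r)\alpha^\vee+O(1)\big)H .$$
Here $\alpha=z_1-z_2$ is a root of $G'$ and $\alpha^\vee$ is its coroot. The vector $Z_*$ is $\log R$ times a fixed nonzero vector, and $\alpha(Z_*)=0$.

The reflection in $\alpha$ is realized by an element of $H$, so $t\mapsto\Psi(Z_*+t\alpha^\vee)$ is even. Some positive root of $G$ restricts to $\pm\alpha$. Its term in this function is its multiplicity times $|t|$, and all other terms are convex. Thus $\Psi(Z_*+t\alpha^\vee)-|t|$ is convex and even, which gives
$$\Psi(Z_*+t\alpha^\vee)\ge\Psi(Z_*)+|t| .$$
Both kernel bounds now follow from (3), with $k_0=e^{-\Psi(Z_*)}$. The same inequality gives $\operatorname{dist}(x(u),y(v))\ge1$ for large $R$.

Finally, let $\vartheta\asymp|u-\tilde u|$ be the angle between $p$ and $\tilde p$. We have $\|g_pg_{\tilde p}^{-1}\|\ge|g_pz|/|g_{\tilde p}z|$ for every $z\neq0$. Taking $z\perp\tilde p$ in the span of $p,\tilde p$ gives at least $R\sin\vartheta$. Taking $z=p$ gives at least $1+c\sin^2\vartheta$. The distance is at least a constant times the logarithm of this norm. For the points $y(v)$, transpose. □

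### 4.2 Submatrices of a Sampled Kernel

The partition in Definition 1 is chosen after the points. We therefore need an estimate for all rectangles simultaneously. Its proof uses Maurey's empirical method, as in the study of restricted isometries [27].

**Lemma 19.** *Let $(\Omega,\mathsf P)$ and $(\Omega',\mathsf P')$ be probability spaces with $n^{O(1)}$ elements. Let $F:\Omega\times\Omega'\to[-1,1]$ define an integral operator of norm $\theta$ between their $L^2$ spaces. Draw independent $u_1,\dots,u_n\sim\mathsf P$ and $v_1,\dots,v_n\sim\mathsf P'$, and put $\mathbf F=[F(u_i,v_j)]$. With probability $1-o(1)$, all submatrices satisfy*
$$\|\mathbf F_{I\times J}\|^2\le C\log^3n\,\big(|I|+|J|+n^2\theta^2\big).$$

*Proof.* For $g\in\mathbb R^{\Omega'}$ write $Fg=\sum_vg_vF(\cdot,v)$. We first show that with probability $1-o(1)$, for all $g$ and $t>0$,
$$\#\{i:|Fg(u_i)|>t\}\le2n\,\mathsf P\{|Fg|>t/2\}+C\log^2n\,\|g\|_1^2/t^2. \tag{6}$$

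We may assume $\|g\|_1=1$ and $t<1$. Sample $L=\lceil Ct^{-2}\log n\rceil$ functions $\operatorname{sign}(g_v)F(\cdot,v)$ with probabilities $|g_v|$. By Hoeffding's inequality, some such sample has an average $h$ within $t/4$ of $Fg$ on all of $\Omega$. The set $\{|h|>3t/4\}$ contains $\{|Fg|>t\}$ and is contained in $\{|Fg|>t/2\}$.

For a given $L$, there are $n^{O(L)}$ superlevel sets of such averages. A fixed set $E$ contains more than $2n\mathsf P(E)+z$ of the $u_i$ with probability at most $e^{-z}$. Take $z=C'L\log n$ and sum over all these sets and all $L\ge1$. This proves (6). The transposed statement holds for the $v_j$ in the same way.

For $\|g\|_1=1$, integrate (6) against $2t\,dt$ over $[n^{-1/2},1]$ and use the trivial bound $n$ for smaller $t$. By homogeneity,
$$\sum_i|Fg(u_i)|^2\le8n\|Fg\|_{L^2(\mathsf P)}^2+\ell^2\|g\|_1^2,\qquad \ell^2=C\log^3n. \tag{7}$$

Now let $\boldsymbol a$ be a unit vector supported on $I$, and put $\Phi=\sum_ia_iF(u_i,\cdot)$. Let $z=\mathsf P'\{|\Phi|>t\}$. Apply (7) to $g=\operatorname{sign}(\Phi)1_{\{|\Phi|>t\}}\mathsf P'$, for which $\|g\|_1=z$ and $\|Fg\|_{L^2}\le\theta\sqrt z$. By the Cauchy–Schwarz inequality,
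$$t^2z^2\le\Big(\sum_ia_iFg(u_i)\Big)^2\le8n\theta^2z+\ell^2z^2 .$$
Hence $z\le11n\theta^2/t^2$ for $t\ge2\ell$.

Insert this into the transposed form of (6), and use $\|\boldsymbol a\|_1^2\le|I|$. For $t\ge4\ell$ we get
$$\#\{j:|\Phi(v_j)|>t\}\le C\big(n^2\theta^2+|I|\log^2n\big)/t^2 .$$
Since $|\Phi|\le\sqrt n$, one more integration gives
$$\sum_{j\in J}\Phi(v_j)^2\le16\ell^2|J|+C\log n\,\big(n^2\theta^2+|I|\log^2n\big). \qquad\square$$

### 4.3 Proof of Theorem 5

**Part 1.** Put $R=n^{2/d}$ and $E=n^2/R$. Draw $u_1,\dots,u_n$ and $v_1,\dots,v_n$ independently and uniformly from their cubes. The following three statements hold with probability $1-o(1)$.

- The $u_i$ are $n^{-3}$-separated, and so are the $v_j$. By Lemma 18, the points $x(u_i),y(v_j)$ then form an $O(\log n)$-admissible set.
- At least $cE$ pairs satisfy $|\beta(u_i,v_j)|\le1/R$. Indeed, for each $u_i$ the number of such $j$ is binomial with mean at least $cn/R\ge cn^{1/3}$.
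- $\sum_{i,j}(1+R|\beta(u_i,v_j)|)^{-1}\le E\log^2n$. Indeed, the expectation is $O(E\log n)$.

Let $K_{ij}=k(x(u_i),y(v_j))/k_0>0$. By Lemma 18,
$$\sum_{i,j}K_{ij}\le E\log^Cn,\qquad\|\mathbf K\|_F^2\le E\log^Cn. \tag{8}$$

We construct a matrix that is correlated with $\mathbf K$ and has only small submatrices. Let $\varphi(t)=e^{-t^2}$. Let $\chi$ be a real Schwartz function with $\hat\chi=1$ on $[-1,1]$, and put
$$\chi_L(t)=\chi(t/L)/L,\qquad \psi=\varphi-\varphi*\chi_L,\qquad F(u,v)=\psi(R\beta(u,v)).$$
Then $|\psi-\varphi|\le C/L$. The pairs with $|\beta|\le1/R$ give $\sum K_{ij}\varphi(R\beta(u_i,v_j))\ge E/\log^Cn$. Choose $L$ to be a sufficiently large power of $\log n$. By (8),
$$\langle\mathbf K,\mathbf F\rangle=\sum_{i,j}K_{ij}F(u_i,v_j)\ge E/\log^{C}n. \tag{9}$$

Consider the integral operator with kernel $F$ on $L^2(\mathbb R^m)$. After a Fourier transform in $u_m$, the image of a function $g$ is
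$$R^{-1}\hat\psi(\xi/R)\,\hat g(-\xi u',-\xi).$$
The function $\hat\psi$ is bounded and vanishes on $[-1/L,1/L]$. The substitution $u'\mapsto\xi u'$ and Plancherel's theorem therefore bound the norm by
$$CR^{-1}(L/R)^{(d-2)/2}=CL^{(d-2)/2}/n .$$

Round the arguments of $F$ to a grid of mesh $n^{-3}$. This changes $F$ by $O(n^{-2})$, which preserves both (9) and the norm bound on the cubes. Lemma 19, applied to a constant multiple of $F$, shows that with probability $1-o(1)$
$$\|\mathbf F_{I\times J}\|^2\le(|I|+|J|)\log^Cn\qquad\text{for all }I,J. \tag{10}$$
Fix points for which all these statements hold.

Suppose a block matrix is entrywise within $k_0n^{-2}$ of the kernel matrix. Restrict it to the rows $x(u_i)$ and the columns $y(v_j)$, and divide by $k_0$. This does not increase its size. The result $\widetilde{\mathbf K}$ still satisfies (9) and the Frobenius bound in (8), with a larger $C$.

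A block of rank $r_{I\times J}$ has trace norm at most $\sqrt{r_{I\times J}}$ times its Frobenius norm. Since the blocks are disjoint, (10) gives
$$\frac{E}{\log^Cn}\le\sum_{I\times J}\sqrt{r_{I\times J}}\,\|\widetilde{\mathbf K}_{I\times J}\|_F\,\|\mathbf F_{I\times J}\|\le\|\widetilde{\mathbf K}\|_F\Big(\log^Cn\sum_{I\times J}r_{I\times J}(|I|+|J|)\Big)^{1/2}.$$
The size is therefore at least $E/\log^Cn=n^{2-2/d}/\log^Cn$.

**Part 2.** Write the instance as the question whether $\beta(u_i,v_j)=0$ for some $i,j$, and remove duplicates. Multiply the first $m-1$ coordinates of all vectors by $\varepsilon=n^{-O(1)}$ and the last by $\varepsilon^2$, so that the vectors lie in our cubes. This multiplies $\beta$ by $\varepsilon^2$.

Take $R$ to be a large power of $n$. By Lemma 18, the resulting set is $O(\log n)$-admissible and nonincident pairs have $r\ge n^3$. By the same lemma and (3), $k(x(u_i),x(u_{i'}))\le n^{-2}$ for $i\ne i'$.

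Train at the points $x(u_i)$, with all observations equal to 1 and $\sigma^2=1$. The matrix to be inverted has constant diagonal and off-diagonal row sums at most $1/n$. So all coordinates of the solution lie between two positive constants. The posterior mean at $y(v_j)$ is therefore at least $k_0/\log^Cn$ if $v_j$ has an incidence, and at most $k_0n^{-2}\log^Cn$ otherwise. Accuracy $n^{-O(1)}$ distinguishes these cases. □

## 5 Application to the Space of Symmetric Positive Definite Matrices

The space $\mathrm{SPD}(d)$ with the affine-invariant metric is $\mathbb R\times\mathrm{SL}_d(\mathbb R)/\mathrm{SO}(d)$. For matrices $\mathbf X,\mathbf Y$, the vector $2Z(\mathbf X,\mathbf Y)$ lists the logarithms of the eigenvalues of $\mathbf X^{-1}\mathbf Y$. Up to normalization, the invariants $s_i$ are the coefficients of its characteristic polynomial. The manifolds $G/P$ are Grassmannians, so $D=\lfloor d^2/4\rfloor$.

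**Corollary 20.** *For every $d\ge2$ and every Matérn kernel,*
$$2-\frac2d\ \le\ \omega(\mathrm{SPD}(d))\ \le\ 2-\frac{2}{\lfloor d^2/4\rfloor+1}.$$
*For $B=O(\log n)$, the regression problem is solvable in time $n^{1+o(1)}$ on $\mathrm{SPD}(2)$ and $O(n^{4/3+\delta})$ on $\mathrm{SPD}(3)$. A regression algorithm on $\mathrm{SPD}(3)$ with exponent below $4/3$ would give one for Hopcroft's problem in the plane.*

Thus the exponent tends to 2 as the matrices grow, while it equals 1 on hyperbolic spaces of every fixed dimension.

**Remark 21.** The two bounds do not meet for $d\ge4$, and we leave the exact exponent open in that range. Part 1 of Theorem 5 concerns block matrices. For unrestricted algorithms we prove only the reduction in part 2.

The hard instances use inverse polynomial accuracy and matrices whose condition numbers are polynomial in $n$. They also use the exponential decay (3), so the argument does not apply to the heat kernel with a fixed length scale. Theorem 4 counts exact real operations, and we have not studied its constants or its numerical stability.

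## References

[1] P. K. Agarwal, J. Matoušek, and M. Sharir. On range searching with semialgebraic sets II. *SIAM J. Comput.* 42, 2013.

[2] J.-P. Anker and P. Ostellari. The heat kernel on noncompact symmetric spaces. *Amer. Math. Soc. Transl. Ser. 2* 210, 2003.

[3] I. Azangulov. *Algorithms for Gaussian Processes on Some Geometric Structures*. Master's thesis, St Petersburg State University, 2022.

[4] I. Azangulov, A. Smolensky, A. Terenin, and V. Borovitskiy. Stationary kernels and Gaussian processes on Lie groups and their homogeneous spaces II. *J. Mach. Learn. Res.* 25(281), 2024.

[5] S. Barone and S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. *Discrete Comput. Geom.* 47, 2012.

[6] B. Bekka, P. de la Harpe, and A. Valette. *Kazhdan's Property (T)*. Cambridge University Press, 2008.

[7] M. Bourdon. Structure conforme au bord et flot géodésique d'un CAT(−1)-espace. *Enseign. Math.* 41, 1995.

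[8] J. Bramble, J. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Math. Comp.* 55, 1990.

[9] P. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM* 42, 1995.

[10] T. M. Chan and D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *SODA*, 2022.

[11] B. Chazelle. Lower bounds on the complexity of polytope range searching. *J. Amer. Math. Soc.* 2, 1989.

[12] A. Debiard, B. Gaveau, and E. Mazet. Théorèmes de comparaison en géométrie riemannienne. *Publ. RIMS* 12, 1976.

[13] T. Do. Representation complexities of semialgebraic graphs. *SIAM J. Discrete Math.* 33, 2019.

[14] J. Erickson. New lower bounds for Hopcroft's problem. *Discrete Comput. Geom.* 16, 1996.

[15] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 1987.

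[16] L. Guth and N. H. Katz. On the Erdős distinct distances problem in the plane. *Ann. of Math.* 181, 2015.

[17] W. Hackbusch. *Hierarchical Matrices: Algorithms and Analysis*. Springer, 2015.

[18] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.* 35, 2006.

[19] H. Harbrecht, M. Multerer, O. Schenk, and Ch. Schwab. Multiresolution kernel matrix algebra. arXiv:2211.11681.

[20] S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

[21] R. Krauthgamer and J. R. Lee. Algorithms on negatively curved spaces. *FOCS*, 2006.

[22] V. Lafforgue. Un renforcement de la propriété (T). *Duke Math. J.* 143, 2008.

[23] C. B. Morrey and L. Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. *Comm. Pure Appl. Math.* 10, 1957.

[24] G. D. Mostow. Some new decomposition theorems for semi-simple groups. *Mem. Amer. Math. Soc.* 14, 1955.

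[25] P. Oswald. *Multilevel Finite Element Approximation*. Teubner, 1994.

[26] A. Parashar, D. Long, D. Saha, and K. Choromanski. Manifold random features. arXiv:2602.03797.

[27] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.

[28] F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19, 2021.

[29] H. Triebel. *Theory of Function Spaces II*. Birkhäuser, 1992.

[30] L. Vretare. Elementary spherical functions on symmetric spaces. *Math. Scand.* 39, 1976.

[31] J. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky, and M. Deisenroth. Efficiently sampling functions from Gaussian process posteriors. *ICML*, 2020.
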